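# THE ORDERS OF RELAXATION FOR WHICH BLOCK GAUSS-SEIDEL AND BLOCK GRADIENT ITERATES CONVERGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider functionals on $E^n$ which have a Lipschitz continuous derivative and attain their minimum, possibly on a continuum. They are minimized by changing one block of variables at a time, each block being used infinitely often. Let $T_k$ be the number of steps taken to complete $k$ sweeps through all the blocks.

For two or more blocks, each of dimension at least two, the block gradient iterates converge for every convex functional of this kind if and only if $T_k=O(k)$. The same criterion holds for the exact block Gauss-Seidel method, when the functionals are uniformly convex in each block and no block is used twice in succession. The condition is sufficient for blocks of any dimension. For the point Gauss-Seidel method in $E^3$, no superlinear bound on $T_k$ is sufficient.

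For pseudo-convex functionals, and two or more blocks of any dimension, the block gradient iterates always converge if and only if the sweeps have bounded length.

## INTRODUCTION

Let $E^n=H_1\oplus\dots\oplus H_m$ be an orthogonal decomposition into $m\ge2$ blocks. A relaxation method for minimizing $g:E^n\to R$ follows an *order* $i_0,i_1,\dots$, and at step $p$ changes only the component of $u^p$ in $H_{i_p}$. The *block Gauss-Seidel method* minimizes $g$ over that component. The *block gradient method* subtracts $1/C$ times the corresponding component of $g'(u^p)$, where $C$ is a Lipschitz constant for $g'$. We ask for which orders the whole sequence $\{u^p\}$ must converge.

Elkin [7] distinguished two kinds of orders. In a *uniformly linearly independent* order, every block occurs in every stretch of some fixed length. In a *free-steering* order, each block merely occurs infinitely often. His convergence theorems for the first kind require the zeros of $g'$ to be isolated. For the second kind, extending Schechter [13], he required uniform pseudo-convexity, which makes the minimum unique. In [7, §4.1] he suggested that isolated zeros should not be needed. He left open the extension to non-quadratic functionals of Kahan's theorem [10], which allows a continuum of minima.

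For quadratic functionals the order is immaterial. The Gauss-Seidel steps then act as orthogonal projections, and are summable in any order (Güntürk and Thao [9]). For non-quadratic functionals, the published results are mainly of three types.

- Limit points and functional values are treated, for example, by Grippo and Sciandrone [8] and by Beck and Tetruashvili [2].
- Convergence of the iterates is obtained from additional structure, such as the composite form of Luo and Tseng [11] or the Kurdyka-Łojasiewicz inequality [1].
- With independent random blocks, the gradient iterates for a given convex functional converge almost surely (Combettes and Pesquet [4]).

Bolte and Pauwels [3] gave smooth convex functionals which violate the Kurdyka-Łojasiewicz inequality. They also showed that cyclic exact minimization can diverge when there is no uniform convexity in the separate blocks.

The quantity which decides our question is the following. Cut the order into consecutive *sweeps*, each ending as soon as it has used every block. Let $T_k$ be the total number of steps in the first $k$ sweeps.

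Chapter I proves a theorem about paths through nested convex sets, which requires transversality only on the average. Chapter II derives convergence from conditions on $T_k$, and Chapter III checks the hypothesis made there on the step-size. Chapter IV constructs divergent examples from a prescribed order. Chapter V combines these results.

The outcome, for free-steering orders and functionals with a Lipschitz derivative and a minimum, is as follows.

| Functionals | Method | Blocks | The iterates always converge if and only if |
|---|---|---|---|
| convex | gradient | dimension $\ge2$ | $\sup T_k/k<\infty$ |
| convex, uniformly convex in each block | Gauss-Seidel, no immediate repetitions | dimension $\ge2$ | $\sup T_k/k<\infty$ |
| pseudo-convex | gradient | any dimension | $\sup(T_{k+1}-T_k)<\infty$ |

Thus Elkin's uniform linear independence is exactly the right condition in the last case. In the convex cases, the right condition is that it hold in the mean. The sufficient conditions are valid for blocks of any dimension, and they give $\sum\|u^{p+1}-u^p\|<\infty$. For convex functionals and one-dimensional blocks we show that the growth bound is sharp, but we do not classify the individual orders.

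## CHAPTER I

## NESTED CONVEX SETS

**1.1 Preliminaries.** We use the Euclidean norm and regard $g'(u)$ as a vector. Throughout the paper, $g:E^n\to R$ attains its minimum and satisfies

$$\|g'(u)-g'(v)\|\le C\|u-v\|. \tag{1.1.1}$$

The functional is *quasi-convex* if its level sets $\{g\le t\}$ are convex. It is *pseudo-convex* if $g(u)<g(v)$ implies $g'(v)\cdot(v-u)>0$. A convex functional is pseudo-convex. A pseudo-convex functional is quasi-convex, and each zero of its derivative is a minimum [7, §1.3].

Manselli and Pucci [12] proved that a bounded curve which crosses nested convex sets orthogonally has finite length; see also [5], [6]. From them we take the idea of integrating a support function. An induction on dimension was used for a related problem by Stepanov and Teplitskaya [14]. Our paths may run tangentially for long stretches, and we deal with these by a dyadic stopping argument of Calderón-Zygmund type.

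**1.2 A Lemma on Polygonal Paths.** Let $I$ be a compact interval. Let $\gamma:I\to E^d$ be continuous and piecewise linear with $\|\gamma'\|\le1$, and let $\nu:I\to E^d$ be a step function with $\|\nu\|\le1$. Set

$$D(t,s)=\nu(t)\cdot(\gamma(s)-\gamma(t)),\qquad W(J)=-\int_J\nu\cdot\gamma'\,dt .$$

**Lemma 1.2.1.** For every $d\ge0$ and $0<\sigma\le1$ there is an $\eta=\eta(d,\sigma)>0$ such that the conditions

$$D(t,s)\le\eta(s-t)\quad\text{for } t\le s, \tag{1.2.1}$$

$$D(t,s)\le\eta|I|\quad\text{for all } t,s \tag{1.2.2}$$

imply $W(I)\le\sigma|I|$.

*Proof:* The case $d=0$ is trivial, and we use induction. Put

$$\theta=\min\{\tfrac12\eta(d-1,\sigma/4),\ \sigma/8\},$$

and choose $0<\eta\le\theta/16$ so small that

$$4^{d+1}\eta<\frac{\theta\sigma}{8}\Big(\frac{\theta^2}{8d}\Big)^d. \tag{1.2.3}$$

By scaling we may take $I=[0,1]$. Suppose that $W(I)>\sigma$. Call a closed dyadic interval $J$

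- *heavy* if $W(J)\ge\sigma|J|/2$;
- *deep* if $D(t,s)>\theta|J|$ for some $t,s\in J$;
- *flat* if there is a unit vector $e$ with $|\nu(t)\cdot e|\le\theta$ for all $t\in J$.

We first show that a heavy flat interval is deep. Project $\gamma$ and $\nu$ on $e^\perp$. On $J$ this changes $D(t,s)$ by at most $\theta|s-t|$, and $W(J)$ by at most $\theta|J|$. If $J$ were not deep, the projections would satisfy (1.2.1) and (1.2.2) on $J$ with the constant $2\theta$. The induction hypothesis would then give $W(J)\le(\sigma/4+\theta)|J|<\sigma|J|/2$.

Next we select a family of intervals. The maximal dyadic intervals which are not heavy contribute at most $\sigma/2$ to $W(I)$, and the integrand is at most one. Hence the points all of whose dyadic intervals are heavy form a set of measure at least $\sigma/2$.

Almost every such point lies in a small dyadic interval $[a,b]$ on which $\nu$ and $\gamma'$ are constant. That interval is deep, because $D(b,a)=W([a,b])$. On the other hand $I$ is not deep, by (1.2.2). The point therefore lies in a heavy interval which is not deep but has a deep half. Let $\mathcal J$ consist of the maximal intervals with these three properties. They do not overlap, none is flat, and

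$$\sum_{J\in\mathcal J}|J|\ge\sigma/2. \tag{1.2.4}$$

Now define

$$Z_t=\{(\gamma(s),s):t\le s\le1\}\cup\{(\gamma(s),2):0\le s\le1\},$$

$$\Phi_t(w)=\max_{(z,s)\in Z_t}(w\cdot z-2\eta s).$$

For each $w$ the function $\Phi_t(w)$ is non-increasing in $t$, and $\Phi_0(w)-\Phi_1(w)\le4\eta$. By (1.2.1) and (1.2.2),

$$\nu(t)\cdot(z-\gamma(t))\le\eta(s-t)\quad\text{for }(z,s)\in Z_t. \tag{1.2.5}$$

Fix $J=[a,b]\in\mathcal J$. Since a half of $J$ is deep, there are $t_0,r\in J$ with $D(t_0,r)>\theta|J|/2$. Since $J$ is not flat, we can choose $t_1,\dots,t_d\in J$ successively so that each $\nu(t_i)$ has distance greater than $\theta$ from the span of $\nu(t_1),\dots,\nu(t_{i-1})$. The vectors

$$w=\nu(t_0)+\sum_{i=1}^d\xi_i\nu(t_i),\qquad 0\le\xi_i\le\frac{\theta}{8d},$$

then fill a subset of $[-2,2]^d$ of volume at least $(\theta^2/8d)^d$.

Let $(z,s)\in Z_b$. For $0\le i\le d$, (1.2.5) gives

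$$\nu(t_i)\cdot(z-\gamma(r))\le\eta(s-a)-D(t_i,r).$$

Since $|D(t_i,r)|\le|J|$, each of the vectors $w$ satisfies

$$w\cdot(z-\gamma(r))\le2\eta(s-a)-\tfrac38\theta|J|\le2\eta(s-r)-\tfrac14\theta|J| .$$

As $(\gamma(r),r)\in Z_a$, it follows that $\Phi_a(w)-\Phi_b(w)\ge\theta|J|/4$.

Integrate $\Phi_a-\Phi_b$ over $[-2,2]^d$ and sum over $\mathcal J$. By (1.2.4) the result is at least the right side of (1.2.3). By the monotonicity of $\Phi_t$ it is at most the left side. This contradiction completes the proof.

**1.3 Paths Through Nested Sets.** The lemma implies that an infinitely long path through nested convex sets is, on the average, tangential to them.

**Theorem 1.3.1.** Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $E^n$ with a common point, and let $v^k\in K_k$. Put

$$\delta_k=\operatorname{dist}(v^k,K_{k+1}),\qquad L_N=\sum_{k<N}\|v^{k+1}-v^k\| .$$

If $L_N\to\infty$, then $L_N^{-1}\sum_{k<N}\delta_k\to0$.

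*Proof:* Take the common point as origin. Let $\gamma$ be the polygon through the $v^k$, parametrized by length. Its part beyond $v^k$ lies in $K_k$. If $\delta_k>0$, projection on $K_{k+1}$ provides a unit vector $\nu_k$ with

$$\nu_k\cdot(v^k-y)\ge\delta_k\quad\text{for all } y\in K_{k+1}.$$

Given $N$, define $\nu$ on $[0,L_N]$ as follows. For $k<N$ with $\delta_k>0$, put $\nu(t)=\nu_k$ on the initial part of the segment $[v^k,v^{k+1}]$ where $\nu_k\cdot(v^k-\gamma(t))<\delta_k$. Put $\nu(t)=0$ elsewhere. Then $W([0,L_N])=\sum_{k<N}\delta_k$. Moreover $\nu(t)\cdot(y-\gamma(t))\le0$ whenever $y$ is a later point of the polygon or a point of $K_N$. In particular (1.2.1) holds.

Suppose that $\sum_{k<N}\delta_k>\sigma L_N$ for some $0<\sigma\le 1$ and infinitely many $N$, and let $\eta=\eta(n,\sigma)$. For each such $N$, (1.2.2) must fail. Hence some point $z$ of $\gamma([0,L_N])$ satisfies $\operatorname{dist}(z,K_N)>\eta L_N$.

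Choose such indices $N_1<N_2<\cdots$ with $L_{N_1}\ge\|v^0\|$ and $\eta L_{N_{j+1}}>2L_{N_j}$, and call the corresponding points $z_j$. All points of $\gamma([0,L_{N_j}])$ have norm at most $2L_{N_j}$. For $l>j$ we have $\|z_l\|>\eta L_{N_l}>2L_{N_j}$, so $z_l$ lies beyond $v^{N_j}$ and belongs to $K_{N_j}$. By convexity, so does $\|z_j\|z_l/\|z_l\|$. Therefore

$$\left\|\frac{z_j}{\|z_j\|}-\frac{z_l}{\|z_l\|}\right\|>\frac{\eta L_{N_j}}{\|z_j\|}\ge\frac\eta2\qquad(l>j).$$

This contradicts the compactness of the unit sphere.

## CHAPTER II

## DIRECTION ALGORITHMS

**2.1 Sweeps.** In this section and the next, $P_0,P_1,\dots$ are arbitrary orthogonal projections, which may depend on the iterates. About the steps we assume only that, for some $\mu>0$,

$$g(u^p)-g(u^{p+1})\ge\mu\big(\|u^{p+1}-u^p\|^2+\|P_pg'(u^p)\|^2\big). \tag{2.1.1}$$

**Definition 2.1.1.** Fix $\kappa>0$. Let $T_0=0$, and let $T_{k+1}$ be the least $T>T_k$ such that

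$$\max_{T_k\le p<T}\|P_px\|\ge\kappa\|x\|\quad\text{for all }x.$$

The steps $T_k\le p<T_{k+1}$ form a *sweep*, of *length* $\tau_k=T_{k+1}-T_k$.

We assume that every $T_k$ is finite. When $P_p$ projects on the block $H_{i_p}$ we take $\kappa=m^{-1/2}$, which gives the sweeps of the Introduction. Uniform linear independence [7, Definition 5.2.1] means that $\tau_k$ is bounded for some $\kappa$.

We apply Chapter I with $v^k=u^{T_k}$ and $K_k=\{g\le g(v^k)\}$. Write

$$G_k=\|g'(v^k)\|,\qquad \ell_k=\sum_{T_k\le p<T_{k+1}}\|u^{p+1}-u^p\|,$$

so that $\delta_k\le\|v^{k+1}-v^k\|\le\ell_k$.

**Lemma 2.1.1.** There is a constant $B$, depending only on $C,\mu,\kappa$, such that $\ell_k\le B\tau_k\delta_k$ and $G_k\le B\tau_k\delta_k$.

*Proof:* Let $\Delta=g(v^k)-g(v^{k+1})$. By (2.1.1) and the Schwarz inequality, $\ell_k\le(\tau_k\Delta/\mu)^{1/2}$. For some $p$ in the sweep,

$$\kappa G_k\le\|P_pg'(v^k)\|\le\|P_pg'(u^p)\|+C\ell_k\le(1+C)(\tau_k\Delta/\mu)^{1/2}.$$

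Thus $\ell_k$ and $G_k$ are at most $A(\tau_k\Delta)^{1/2}$ for a constant $A$.

Using (1.1.1) between $v^k$ and the nearest point of $K_{k+1}$, we get $\Delta\le G_k\delta_k+\frac12C\delta_k^2$. So either $\Delta\le2G_k\delta_k$ or $\Delta\le C\delta_k^2$. In both cases

$$\Delta^{1/2}\le\max\{2A,C^{1/2}\}\,\tau_k^{1/2}\delta_k,$$

and the lemma follows.

**2.2 Convergence of the Iterates.** Sweeps of bounded length can be treated at once.

**Theorem 2.2.1.** Suppose that $g$ is quasi-convex, (2.1.1) holds, and $\tau_k\le M$ for all $k$. Then $\sum\|u^{p+1}-u^p\|<\infty$, and $u^p$ converges to a zero of $g'$. If $g$ is pseudo-convex, the limit is a minimum.

*Proof:* We have $\ell_k\le BM\delta_k$. If $\sum\ell_k=\infty$, then $L_N\to\infty$ and $\sum_{k<N}\delta_k\ge L_N/(BM)$, contrary to Theorem 1.3.1. Hence $\sum\ell_k<\infty$, and $G_k\le BM\delta_k\to0$.

A long sweep may travel much farther than $\delta_k$. For convex $g$, this travel can be charged to earlier sweeps.

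**Theorem 2.2.2.** Suppose that $g$ is convex, (2.1.1) holds, and $T_k\le Mk$ for all $k$. Then $\sum\|u^{p+1}-u^p\|<\infty$, and $u^p$ converges to a minimum of $g$.

*Proof:* Let $S$ be the total length of the $N$ steps following $v^k$. By the Schwarz inequality, (2.1.1) and convexity,

$$\mu S^2/N\le g(v^k)-g(u^{T_k+N})\le G_kS .$$

Hence

$$S\le NG_k/\mu. \tag{2.2.1}$$

Let $I_j=\{k:2^j\le k<2^{j+1}\}$ and $\Gamma_j=\min_{k\in I_j}G_k$. Since $\sum_{I_j}\tau_k\le2^{j+1}M$, the Schwarz inequality gives $\sum_{I_j}\tau_k^{-1}\ge2^j/(2M)$. By Lemma 2.1.1,

$$\sum_{k\in I_j}\delta_k\ge\frac{2^j\Gamma_j}{2MB}. \tag{2.2.2}$$

Apply (2.2.1) from the index at which $\Gamma_j$ is attained up to step $T_{2^{j+2}}$. This yields

$$\sum_{k\in I_{j+1}}\ell_k\le\frac{2^{j+2}M\Gamma_j}{\mu}\le B'\sum_{k\in I_j}\delta_k,\qquad B'=\frac{8M^2B}{\mu}.$$

Consequently, whenever $N$ is a power of two,

$$L_N\le\sum_{k<N}\ell_k\le\ell_0+\ell_1+B'\sum_{k<N}\delta_k .$$

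If $\sum\ell_k=\infty$, then $\sum\delta_k=\infty$ and $L_N\to\infty$, and the last inequality contradicts Theorem 1.3.1. So the steps are summable. By (2.2.2), $\Gamma_j\to0$, and therefore $g'$ vanishes at the limit.

**Corollary 1.** Let the order of the blocks be a stationary ergodic random sequence in which every block has positive probability. Almost every such order has the following property: for every convex $g$, every sequence satisfying (2.1.1) converges to a minimum.

*Proof:* For some $M$, a window of $M$ steps contains all the blocks with positive probability. By the ergodic theorem, such windows almost surely have positive density. Each of them contains the last step of a sweep, and each step lies in at most $M$ windows. Hence $T_k=O(k)$.

**2.3 Free-steering Orders.** For limit points, no condition on $T_k$ is needed. The following proof adapts that of [7, Theorem 2.5.1].

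**Theorem 2.3.1.** Suppose that $g$ is pseudo-convex with bounded level sets, the order is free-steering, $u^{p+1}-u^p\in H_{i_p}$, and (2.1.1) holds. Then every limit point of $\{u^p\}$ is a minimum.

*Proof:* Let $x$ be a limit point with $e=g'(x)\ne0$. The function $e\cdot u$ attains its maximum over the convex set $\{g\le g(x)\}$ at $x$. Let $F$ be the compact set of all its maximizers there. On $F$ we have $g=g(x)$, so $g'\ne0$. By the multiplier rule, $g'$ is a positive multiple of $e$ at each point of $F$.

Call a block active if it is not orthogonal to $e$. The components of $g'$ in the active blocks are bounded away from zero on $F$. By compactness the same is true, for small $\epsilon>0$, on

$$U=\{u:g(u)\le g(x)+\epsilon,\ e\cdot(u-x)\ge-\epsilon\}.$$

Now $P_pg'(u^p)\to0$ by (2.1.1). So if $p$ is large and $u^p\in U$, the block $i_p$ is not active. Then $e\cdot u^{p+1}=e\cdot u^p$, and $u^{p+1}\in U$. Since $U$ is a neighborhood of $x$, the iterates eventually stay in $U$ and never again use an active block. This contradicts free steering.

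## CHAPTER III

## STEP-SIZE ALGORITHMS

**3.1 Sufficient Decrease.** We say that $g$ is *uniformly convex in each block* if, for some $c>0$,

$$(g'(u+s)-g'(u))\cdot s\ge c\|s\|^2\qquad(u\in E^n,\ s\in H_i,\ 1\le i\le m). \tag{3.1.1}$$

For a quadratic functional this says only that the diagonal blocks of the matrix are positive definite. It allows a continuum of minima.

**Theorem 3.1.1.** Each of the following algorithms satisfies (2.1.1).

(a) The gradient step $u^{p+1}=u^p-(w_p/C)P_pg'(u^p)$, with $w_p$ in a compact subset of $(0,2)$.

(b) Under (3.1.1), the step $u^{p+1}=u^p+w_pd^p$, where $u^p+d^p$ minimizes $g$ on $u^p+H_{i_p}$ and $w_p$ lies in a compact subset of $(0,1+\sqrt{c/C})$.

(c) The step $u^{p+1}=u^p-t_pe^p$, where $P_p$ projects on a unit vector $e^p$ with $g'(u^p)\cdot e^p\ge0$, and $t_p$ minimizes $g(u^p-te^p)$ over $0\le t\le A\,g'(u^p)\cdot e^p$ for a fixed $A>0$.

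*Proof:* These are the usual estimates; compare [7, Chapter III]. Write $\pi=\|P_pg'(u^p)\|$.

In (a), the decrease is at least $w_p(2-w_p)\pi^2/(2C)$, and the step has length at most $2\pi/C$.

In (b), the decrease is at least $\frac12w_pc\|d^p\|^2$ if $w_p\le1$. It is at least $\frac12(c-C(w_p-1)^2)\|d^p\|^2$ if $w_p\ge1$. Also $\pi\le C\|d^p\|$.

In (c), comparison with $t=\min\{A,1/C\}\pi$ gives a decrease of at least $\frac12\min\{A,1/C\}\pi^2$, and $t_p\le A\pi$.

Thus Chapter II covers successive over-relaxation in the range (b). It also covers the Rosenbrock directions with the step (c), since they are uniformly linearly independent [7, §4.2]. From now on, the gradient method means (a) and the Gauss-Seidel method means (b), both with $w_p=1$.## CHAPTER IV

## DIVERGENT EXAMPLES

**4.1 A Functional of Two Variables.** As in the examples of Bolte and Pauwels [3], we use level sets which tilt alternately near a continuum of minima. Here the tilts must be fitted to a given order.

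Fix a convex $C^\infty$ function $\rho$ with $\rho(t)=0$ for $t\le0$, $\rho'(t)>0$ for $t>0$, and $\rho'(t)=1$ for $t\ge1$. Put $q(t)=\sqrt{1+t^2}-1$, $\lambda_j=16^{-j}$ and $\sigma_j=(-1)^j$. Let positive numbers $\epsilon_1,\epsilon_2,\dots$ satisfy

$$\epsilon_{j+1}\le\lambda_{j+1}^{\,j+1}\epsilon_j, \tag{4.1.1}$$

and write $\eta_j=\epsilon_j\lambda_j$. Define

$$\begin{aligned}h(x,y)={}&\sum_{j\ge1}\eta_j\Big[\rho\Big(\frac y{\lambda_j}-1\Big)+\rho\Big(\frac y{\lambda_j}-5+q(x-\sigma_j)\Big)\Big]\\&+\epsilon_1\big[\rho(-y)+\rho(x-1)+\rho(-x-1)\big].\end{aligned}$$

The derivatives of order $r\ge1$ of the $j$th term are $O(\eta_j\lambda_j^{-r})$, uniformly on the plane. Hence $h$ is a convex $C^\infty$ function. We fix $\epsilon_1$ so small that $\|h''\|\le1$ for every sequence satisfying (4.1.1).

The function $h$ is non-negative and has bounded level sets. Since $0\le q(x-\sigma_j)<2$ for $|x|\le1$, its zero set is $[-1,1]\times\{0\}$.

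**Lemma 4.1.1.** For all $y$ we have $h_x(-1,y)\le0\le h_x(1,y)$. If $|x|\le1$, then:

(a) $h_y\ge\epsilon_j$ for $y\ge2\lambda_j$, and $0\le h_y\le y$ for $y\ge0$;

(b) $h_y\le3\epsilon_{j+1}$ for $y\le\lambda_j$;

(c) $\sigma_jh_x\le-\eta_j/3$ for $j\ge2$, $6\lambda_j\le y\le3\lambda_{j-1}$ and $\sigma_jx\le\frac12$.

*Proof:* The first statement and the lower bounds in (a) hold term by term. The upper bound in (a) follows from $h_y(x,0)=0$.

In (b), the terms of index at most $j$ vanish, and the remaining ones contribute at most $2\sum_{l>j}\epsilon_l$.

In (c), the terms of index less than $j$ contribute nothing to $\sigma_jh_x$. The $j$th term contributes $\eta_jq'(\sigma_jx-1)\le-\eta_j/\sqrt5$. The rest contribute at most $\sum_{l>j}\eta_l<\eta_j/100$.

**4.2 Convex Functionals.** Suppose that a free-steering order is given. Let $J$ be a set of at least two block indices. Define $J$-sweeps and the times $T^J_k$ as before, but requiring only the blocks in $J$ to be used.

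Let $a,a'$ be block indices, possibly equal. A *passage* is an index $p$ with $(i_p,i_{p+1})=(a,a')$. Let $F(k)$ be the number of passages with $p+1<T^J_k$.

Choose orthonormal coordinates in each block. We assume that it is possible to select distinct coordinates as follows: $y_i$ in $H_i$ for each $i\in J$, $x$ in $H_a$, and, if $a'\ne a$, $\tilde x$ in $H_{a'}$. If $a'=a$, the symbol $\tilde x$ means $x$. Fix $b\in J$, write $y=y_b$, and let $z$ denote the remaining coordinates. Set

$$g=h(x,y)+\tfrac12(x-\tilde x)^2+\tfrac12\sum_{i\in J}(y_i-y)^2+\tfrac12\|z\|^2. \tag{4.2.1}$$

This functional is convex and $C^\infty$, has bounded level sets, and satisfies (1.1.1) with $C=m+1$. Its minima form a segment. If $a\ne a'$, it satisfies (3.1.1) with $c=1$.

The quadratic terms tie the motion of $y$ to the number of $J$-sweeps, and the motion of $x$ to the number of passages.

**Theorem 4.2.1.** Suppose that $F(k)/k$ is unbounded. Then the $\epsilon_j$ can be chosen so that the gradient iterates for (4.2.1), started at $x=\tilde x=0$, $y_i=1$, $z=0$, do not converge. If $a\ne a'$, the Gauss-Seidel iterates do not converge either.

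*Proof:* Put $\alpha=1/C$. We treat both methods by one comparison rule.

Let $\xi$ be a coordinate in the block being used, and let $\xi^+$ be its new value. Let $\phi(t)$ denote $\partial g/\partial\xi$ at $\xi=t$. Here the other coordinates are taken before the step for the gradient method, and after the step for the Gauss-Seidel method. For $\beta\ge0$,

$$\begin{aligned}\xi\ge t,\ \ \phi(t)\le-\beta\quad&\text{imply}\quad\xi^+\ge t+\alpha\beta,\\ \xi\le t,\ \ \phi(t)\ge\beta\quad&\text{imply}\quad\xi^+\le t-\alpha\beta.\end{aligned} \tag{4.2.2}$$

For the gradient method this holds because $t-\alpha\phi(t)$ is non-decreasing. For the Gauss-Seidel method it holds because $\phi$ is strictly increasing, has Lipschitz constant $C$, and vanishes at $\xi^+$.

Taking $t=\pm1$ and $\beta=0$, we see that $|x|\le1$ and $|\tilde x|\le1$ at all times. We now derive three estimates, valid for every sequence satisfying (4.1.1).

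(i) *During the first $k$ $J$-sweeps, all $y_i\ge\lambda_j-6k\epsilon_{j+1}$.*

Put $e=3\epsilon_{j+1}$, and suppose that all $y_i\ge t$ at the start of a $J$-sweep, where $t\le\lambda_j$. Some block $l\in J$ is unused until the last step of that sweep. We claim that until then all $y_i\ge t-e$.

For $i\ne b$, the bound is preserved by (4.2.2) as long as $y\ge t-e$. If $l=b$, then $y$ does not move. If $l\ne b$, then $y_l\ge t$, and at each change of $y$ Lemma 4.1.1(b) gives

$$\phi(t-e)=h_y(x,t-e)+\sum_{i\in J,\ i\ne b}(t-e-y_i)\le e-e=0 .$$

This proves the claim. The same calculation at $t-2e$ shows that all $y_i\ge t-2e$ after the last step. Induction gives (i).

(ii) *After $N_j=2\lceil1/(\alpha^2\epsilon_j)\rceil$ $J$-sweeps, all $y_i\le3\lambda_j$ permanently.*

Suppose that at some time all $y_i\le t$, where $t\ge3\lambda_j$. By (4.2.2) and Lemma 4.1.1(a) this remains true, and every use of block $b$ leaves $y\le t-\alpha\epsilon_j$. Once that has happened, every use of another block $i\in J$ leaves $y_i\le t-\alpha^2\epsilon_j$. Two $J$-sweeps therefore lower the bound $t$ by $\alpha^2\epsilon_j$. Starting from $t=1$, we obtain (ii).

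(iii) *Let $j\ge2$. If $6\lambda_j\le y\le3\lambda_{j-1}$ throughout a period containing at least $5/(\alpha^2\eta_j)$ passages, then $\sigma_jx\ge\frac12$ at some time in that period.*

Suppose not. Then $t=\min\{\sigma_jx,\sigma_j\tilde x\}$ stays in $[-1,\frac12)$. By (4.2.2) and Lemma 4.1.1(c), $t$ does not decrease, and a use of block $a$ leaves $\sigma_jx\ge t+\alpha\eta_j/3$. If $a'\ne a$, a following use of block $a'$ leaves $\sigma_j\tilde x\ge t+\alpha^2\eta_j/3$. Whether or not $a'=a$, each passage thus raises $t$ by at least $\alpha^2\eta_j/3$. The total increase is at least $5/3$, which is impossible.

We can now choose the $\epsilon_j$ inductively. Given $\epsilon_j$, the number $N_j$ is fixed. Since $F(k)/k$ is unbounded, there are arbitrarily large $k$ with

$$F(k)-T^J_{N_j}\ge\frac{5k}{\alpha^2\lambda_{j+1}^2}.$$

Take one for which $\epsilon_{j+1}=\lambda_{j+1}/k$ satisfies (4.1.1).

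From time $T^J_{N_j}$ to time $T^J_k$, estimates (i) and (ii) give $10\lambda_{j+1}\le y\le3\lambda_j$. This period contains at least $5/(\alpha^2\eta_{j+1})$ passages, so $\sigma_{j+1}x\ge\frac12$ at some time within it. Since $N_j\to\infty$, each of the inequalities $x\ge\frac12$ and $x\le-\frac12$ holds infinitely often. This completes the proof.

**4.3 Pseudo-convex Functionals.** A pseudo-convex functional can hold the iterates back until a rare long sweep arrives.

**Theorem 4.3.1.** Let a free-steering order with $\sup\tau_k=\infty$ be given, for blocks of any dimension. There is a pseudo-convex functional with a Lipschitz derivative and bounded level sets for which the gradient iterates, from a suitable $u^0$, do not converge.

*Proof:* Each sweep omits some block until its last step. Hence there are blocks $a\ne b$ and arbitrarily late stretches of the order which omit $b$ and use $a$ arbitrarily often.

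Take coordinates $x$ in $H_a$ and $y$ in $H_b$, and call the others $z$. Choose the $\epsilon_j$ with equality in (4.1.1), and put $f=h(x,y)+\frac12\|z\|^2$. Since $f\ge0$ and $\|f''\|\le1$, we have $\|f'\|^2\le2f$.

Let $\chi:R\to[0,1]$ be smooth and supported in $[16,64]$, with $\chi(32)=1$ and $|\chi'|\le\frac18$. For parameters $s_j\in[0,1]$ define

$$\psi'(t)=1-\sum_{j\ge2}(1-s_j)\chi(t/\eta_j),\qquad\psi(0)=0,\qquad g=\psi\circ f .$$

The terms of the sum have disjoint supports, so $0\le\psi'\le1$ and $|t\psi''(t)|\le8$. Thus $\|g''\|\le17$ where $f>0$. Also $g'$ is continuous and vanishes where $f=0$. Hence $g'$ has Lipschitz constant $17$. We run the method with $C=18$ and $\alpha=1/18$. If all $s_j$ are positive, then $\psi'>0$, and $g$ is pseudo-convex with bounded level sets.

Start at $x=0$, $y=1$, $z=0$. Each step is a gradient step for $f$ with a factor in $[0,\alpha]$. By Lemma 4.1.1, $z$ stays zero, $|x|\le1$, and $y$ is positive and non-increasing. From $t-1\le\rho(t)\le t$ for $t\ge0$ we obtain

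$$8\eta_j\le h(x,8\lambda_j)\le13\eta_j\qquad(|x|\le1). \tag{4.3.1}$$

Suppose that positive $s_2,\dots,s_{j-1}$ have been chosen, and put $s_l=1$ for $l\ge j$. While $y\ge8\lambda_j$, each use of block $b$ lowers $y$ by at least a fixed amount. So eventually $y<8\lambda_j$. Choose a later stretch, beginning at a time $p_j$, which omits $b$ and uses $a$ at least $5/(\alpha\eta_j)$ times.

Now vary $s_j$. For $s_j=0$, the derivative $g'$ vanishes on $\{f=32\eta_j\}$. No non-zero step can pass through or end at a zero of $g'$, for this would give

$$\|P_pg'(u^p)\|\le17\|u^{p+1}-u^p\|=\tfrac{17}{18}\|P_pg'(u^p)\|.$$

As $f(u^0)>32\eta_j$, we then have $f>32\eta_j$ forever, and hence $y>8\lambda_j$ by (4.3.1). The iterate $u^{p_j}$ depends continuously on $s_j$. We may therefore choose $s_j\in(0,1)$ so that $y=8\lambda_j$ at time $p_j$.

During the stretch $y$ is constant, and $\psi'(f)=1$ by (4.3.1). By Lemma 4.1.1(c), each use of block $a$ raises $\sigma_jx$ by at least $\alpha\eta_j/3$ as long as $\sigma_jx\le\frac12$. Hence $\sigma_jx\ge\frac12$ at some time in the stretch.

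Up to the end of the stretch we have $f\ge8\eta_j>64\eta_{j+1}$, so the later choices of parameters do not alter these iterates. The times $p_j$ increase strictly. Thus, for the final functional, $x\ge\frac12$ and $x\le-\frac12$ each occur infinitely often.

## CHAPTER V

## CONVERGENCE THEOREMS FOR BLOCK METHODS

**5.1 The Convex Case.** Fix $m\ge2$ blocks and a free-steering order. We say that a method *converges on a class* if its iterates converge for every functional in the class and every $u^0$, and, for the gradient method, every $C$ satisfying (1.1.1). As always, the functionals attain their minima and have Lipschitz derivatives.

**Theorem 5.1.1.** Suppose that every block has dimension at least two. Then the following are equivalent:

(a) $\sup_{k\ge1}T_k/k<\infty$;

(b) the block gradient method converges on the class of convex functionals.

If $i_{p+1}\ne i_p$ for all $p$, they are also equivalent to:

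(c) the block Gauss-Seidel method converges on the class of convex functionals satisfying (3.1.1).

When (a) holds, the steps are summable and the limit is a minimum, whatever the dimensions of the blocks. When (a) fails, divergence occurs for a $C^\infty$ functional with bounded level sets.

*Proof:* Sufficiency follows from Theorems 2.2.2 and 3.1.1.

Suppose that (a) fails, and let $J$ consist of all the blocks. Summed over all pairs $(a,a')$, the numbers $F(k)$ add up to $T_k-1$. Hence $F(k)/k$ is unbounded for some pair, and $a\ne a'$ if the order has no immediate repetitions. Section 4.2 needs at most two coordinates in any block, so Theorem 4.2.1 applies.

An immediate repetition has no effect on a Gauss-Seidel iterate. Thus (c) decides every free-steering order, once the repetitions have been deleted.

For the point method in $E^2$, every free-steering order reduces in this way to the cyclic one. From $E^3$ on, the linear bound on $T_k$ cannot be relaxed.

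**Corollary 1.** Let $r_1,r_2,\dots$ be positive integers with unbounded arithmetic means. In $E^3$, with coordinates $t,x,y$, let the $k$th sweep consist of $r_k$ repetitions of the pair $t,x$, followed by $t,y$. Then the point Gauss-Seidel iterates in this order fail to converge, from a suitable $u^0$, for some convex $C^\infty$ functional with bounded level sets which satisfies (1.1.1) and (3.1.1).

*Proof:* First take four one-dimensional blocks $\tilde x,x,\tilde y,y$. Let the $k$th sweep consist of $r_k$ repetitions of $\tilde x,x$, followed by $\tilde y,y$. With $J=\{\tilde y,y\}$ and $(a,a')=(x,\tilde x)$ we have $F(k)=\sum_{l\le k}(r_l-1)$, so Theorem 4.2.1 gives an $h$ for which $x$ does not converge.

Each change of $x$ or $y$ follows the assignment $\tilde x=x$ or $\tilde y=y$, respectively. The new values therefore solve

$$h_x(x^+,y)+x^+-x=0,\qquad h_y(x,y^+)+y^+-y=0 .$$

Now take $g=h(x,y)+\frac12(x+y-t)^2$ on $E^3$, with the same initial $x$ and $y$. Each change of $x$ or $y$ follows the assignment $t=x+y$, and solves the same equation. The two methods produce the same values of $x$ and $y$.

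The $r_k$ may tend to infinity as slowly as we please. In particular, a quasi-cyclic condition $\sum1/\tau_k=\infty$, of the kind used by Tseng and Bertsekas [15], does not ensure convergence of the iterates.

**5.2 The Pseudo-convex Case.** Here there is no restriction on the blocks.

**Theorem 5.2.1.** For $m\ge2$ blocks of any dimension and a free-steering order, the block gradient method converges on the class of pseudo-convex functionals if and only if $\sup\tau_k<\infty$. In that case the steps are summable and the limit is a minimum.

*Proof:* Combine Theorems 2.2.1, 3.1.1 and 4.3.1.

By Theorem 2.3.1, the functional values tend to the minimum in all of our divergent examples. The iterates approach a segment of minima and move back and forth along it indefinitely.
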